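\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{The Cost of Overlap in Sampled Chance-constrained Programs with Random Right-hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

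\begin{document}
\maketitle

\begin{abstract}
We study branch-and-cut trees for chance-constrained programs whose random right-hand side has fixed dimension $m$ and is represented by $n$ samples from a smooth log-concave distribution. Two explanations have been offered for the size of these trees: the linear programming relaxation is weak, and the subproblems created by branching overlap. We prove that either defect alone forces a large tree, and that removing both leaves a logarithmic one. With mixing inequalities and a fixed branching priority, the dominance-based branching of Lv, Chen, Dai, and Tong proves optimality with $O(\log n)$ nodes in expectation, uniformly over the objective and the deterministic constraints. In contrast, with probability tending to one, every tree built by classic variable branching with all mixing inequalities has $n^{p/3-o(1)}$ nodes or more. Here $p$ is the dimension of the face of the cost level set on which the (nondegenerate) optimum lies, so that $p=m-1$ when the cost is linear in the right-hand side. If $p\le m-2$ and the face is in general position, the bound persists when every node uses the convex hull of the joint mixing set with a knapsack constraint. For strictly increasing costs, the same lower bound holds if the overlap is removed exactly but no cuts are used.
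\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\xi$ be a random vector in $\R^m$. This paper concerns the chance-constrained program with random right-hand side
\begin{equation}\label{ccp}\tag{CCP}
\min\{c^\top x : \PP\{Tx\ge \xi\}\ge 1-\epsilon,\ x\in\X\},
\end{equation}
given by a polyhedron $\X\subseteq\R^d$, a matrix $T\in\R^{m\times d}$, a cost vector $c$, and a risk level $\epsilon\in(0,1)$. Its uses in energy, logistics, and service planning are surveyed in \cite{Prekopa2003,KJ2022}.

A standard approach replaces $\xi$ by independent samples $\xi^1,\dots,\xi^n$, called scenarios, and requires $Tx\ge\xi^i$ for at least $r:=\lceil(1-\epsilon)n\rceil$ of them \cite{LA2008}. The sampled problem can be solved by enumerating efficient points, of which there are at most $n^m$ \cite{DPR2000,BR2002}, by partitioning the right-hand side space into boxes \cite{Cheon2006}, or by mixed integer linear programming (MILP) \cite{Rus2002,LAN2010}. Our interest is in the last approach. Let $\xi^0_k$ be the $r$-th smallest of $\xi^1_k,\dots,\xi^n_k$, so that $Tx\ge\xi^0$ for every feasible $x$, and let $\bar\xi^i=\max\{\xi^i,\xi^0\}$ componentwise. The strengthened formulation of \cite{LAN2010} is
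\begin{equation}\label{milp}\tag{MILP}
\OPT=\min\{c^\top x : \eqref{c1}\text{--}\eqref{c4}\},
\end{equation}
where
\begin{align}
&Tx=v,\quad x\in\X,\label{c1}\\
&v\ge \xi^0+(\bar\xi^i-\xi^0)(1-z_i),\quad\forall\, i\in[n],\label{c2}\\
&z_1+\dots+z_n\le n-r,\label{c3}\\
&z\in\{0,1\}^n.\label{c4}
\end{align}

Branch-and-cut (B\&C) trees for \eqref{milp} tend to be very large, and most research has attributed this to the linear programming (LP) relaxation. The basic remedy \cite{LAN2010} is to add the mixing inequalities \cite{ANS2000,GP2001}
\begin{equation}\label{mix}
v_k\ge \xi^0_k+\sum_{h=1}^{s}\big(\xi^{j_h}_k-\xi^{j_{h+1}}_k\big)(1-z_{j_h}),\qquad \xi_k^{j_1}\ge\dots\ge\xi_k^{j_s}>\xi^0_k,\quad j_{s+1}:=0,
\end{equation}
which are valid for \eqref{c2} and \eqref{c4} and can be separated in polynomial time. Stronger inequalities were found in \cite{Kuc2012,AF2016,ZHZ2017,KKL2022}. All of them are valid for the joint mixing set with a knapsack constraint, $\CS=\{(v,z):\eqref{c2}\text{--}\eqref{c4}\}$. The most that this line of work could deliver is therefore $\conv(\CS)$.

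Lv, Chen, Dai, and Tong \cite{Lv2024} pointed out a second cause. The branch $z_j=1$ permits scenario $j$ to be violated but does not require it, so the two branches \emph{overlap} in the $x$ space. Building on the dominance relations of Ruszczy\'nski \cite{Rus2002}, they proposed \emph{dominance-based branching}, whose two branches on $z_j$ are
\begin{equation}\label{db}
z_i=0\ \text{ for all $i$ with }\bar\xi^i\le\bar\xi^j,\qquad\text{and}\qquad z_i=1\ \text{ for all $i$ with }\bar\xi^i\ge\bar\xi^j.
\end{equation}
They also developed node pruning and variable fixing techniques that remove further overlap. Although they showed that dominance does not improve the LP relaxation, they observed much smaller trees. Their work gives no bound on the tree size. It leaves open how much the overlap costs, whether better cuts or a better choice of branching variables could replace its removal, and whether the trees remain large once both causes are addressed.

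The goal of this paper is to answer these questions for typical sampled instances, with $m$ fixed and $n$ large.

\subsection{Contributions and outline}

We prove three results.
\begin{itemize}
\item Dominance-based branching with the inequalities \eqref{mix} and a simple branching priority needs $O(\log n)$ nodes in expectation (Theorem~\ref{thm:upper}). The power of the logarithm does not depend on $m$, and the constant does not depend on $\X$, $T$, $c$, or $d$.
\item Classic variable branching needs at least $n^{p/3-o(1)}$ nodes with high probability, whatever the branching rule, even if $\OPT$ is known and all inequalities \eqref{mix} are present (Theorem~\ref{thm:lower}). The integer $p\le m-1$ is defined in Section~\ref{sec:classic}. For generic instances with $p\le m-2$, the bound holds even with $\conv(\CS)$ at every node.
\item For strictly increasing costs, exact removal of the overlap without cuts also needs at least $n^{p/3-o(1)}$ nodes (Theorem~\ref{thm:nocuts}).
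\end{itemize}
Table~\ref{tab} shows the outcome for a simple problem with uniformly distributed demands. On this problem, no family of valid inequalities for $\CS$ can substitute for the removal of overlap.

\begin{table}[ht]
\centering
\caption{Size of the smallest tree for Example~\ref{ex}(b), for fixed $m\ge3$. Lower bounds hold with high probability and upper bounds in expectation.}\label{tab}
\begin{tabular}{lccc}
\toprule
Branching & No cuts & Mixing inequalities & $\conv(\CS)$\\
\midrule
Classic & $\ge n^{(m-2)/3-o(1)}$ & $\ge n^{(m-2)/3-o(1)}$ & $\ge n^{(m-2)/3-o(1)}$\\
Dominance-based & $\ge n^{(m-2)/3-o(1)}$ & $O(\log n)$ & $O(\log n)$\\
\bottomrule
\end{tabular}
\end{table}

We know of no published bounds of this kind for \eqref{milp}. For random binary programs with a fixed number of rows, polynomial upper bounds on the tree size are proved in \cite{DDM2023,BDHT2023} by counting nearly optimal solutions. That branching and cutting together can outperform each alone was shown on constructed instances in \cite{BCDJ2022}. Closest in technique is the work of Grill, Valko, and Munos \cite{GVM2018}, who count the near-maximizers of a one-dimensional Brownian motion at each dyadic scale by decomposing the path at its maximum. We need such a count for an $m$-dimensional empirical process under arbitrary polyhedral constraints, and we obtain it by resampling. The step that turns a near-winner into a winner is in the spirit of isolation arguments \cite{BV2006}. The scale $n^{-1/3}$ comes from cube root asymptotics \cite{KP1990}, and leaves are counted by an adversary argument of the kind used in \cite{PI2000}.

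Section~\ref{sec:notation} states the assumptions. Section~\ref{sec:near} counts nearly optimal points. Sections~\ref{sec:db}, \ref{sec:classic}, and~\ref{sec:nocuts} prove the three results in turn, and Section~\ref{sec:conclusion} concludes.

\subsection{Notations and assumptions}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, $e_k$ for the unit vectors, and $\vee$, $\wedge$ for the componentwise maximum and minimum. A node is a pair $(\CN_0,\CN_1)$ of index sets of variables fixed to $0$ and $1$. The other scenarios are \emph{free}. Let
\[
F(v)=\PP\{\xi\le v\},\qquad N(v)=|\{i\in[n]:\xi^i\le v\}|,\qquad f(v)=\min\{c^\top x: x\in\X,\ Tx\ge v\}.
\]
We assume that $f_{\min}:=\min_{x\in\X}c^\top x$ is finite. Then $f$ is convex and nondecreasing with values in $\R\cup\{\infty\}$, and $\OPT=\min\{f(v):N(v)\ge r\}$.

Throughout, $m\ge2$ and $\xi$ has continuous marginals, so almost surely no two scenarios share a coordinate. We assume that there is a box $Q$ with the following properties. After an affine change of each row, we take $Q=[0,1]^m$.
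\begin{itemize}
\item[(A1)] $F(\zero)>0$, and $\PP\{\xi_k\le0\}<1-\epsilon$ for all $k$. Either $\xi\le\one$ almost surely, or $Tx\le\one$ for all $x\in\X$.
\item[(A2)] On $Q$, the gradient of $F$ is Lipschitz continuous and has positive entries.
\item[(A3)] On $Q$, $\log F$ is strongly concave.
\end{itemize}
Appendix~\ref{app} verifies these conditions for every positive Lipschitz log-concave density on a box, such as a uniform or truncated normal density. It also verifies them for every nondegenerate normal distribution when $T\X$ is bounded above. By (A1), a scenario with $\xi^i\nleq\one$ is never satisfied, and we place it in $\CN_1$ at the root.

The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. In Sections~\ref{sec:near} and~\ref{sec:db} they depend only on the distribution, $Q$, and $\epsilon$.

\section{Nearly optimal points of the sampled problem}\label{sec:near}

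In this section, we first isolate the randomness that affects $N$ on a small cube and show that it takes any prescribed separable shape with constant probability. We then deduce that, at each scale, the expected number of cubes containing a nearly optimal point is bounded.

\subsection{Local fluctuations}

A \emph{scale} is a number $\delta=2^{-j}\in[1/n,1]$. We put $L=n\delta$ and
\[
\sigma_\delta=\sqrt{n\delta}+n\delta^2,
\]
which is the typical distance of $N$ from an affine function on a cube of side $\delta$. Divide $Q$ into $\delta^{-m}$ closed \emph{$\delta$-cubes}. For such a cube $B=\prod_k I_k$, let $I_k^+=(I_k+[-\delta,\delta])\cap[0,1]$ and $B^+=\prod_kI_k^+$. A point lies in at most $4^m$ of the sets $B^+$. Define
\begin{align*}
S_B&=\{y\le\one : y_k\in I_k^+\setminus\{0\}\text{ for some }k\},\\
Z_B(v)&=|\{i:\xi^i\in S_B,\ \xi^i\nleq v\}|-n\,\PP\{\xi\in S_B,\ \xi\nleq v\},\\
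Y_B&=1+L^{-1/2}\sup_{v\in Q}|Z_B(v)|,\qquad \bar N_B=N+Z_B .
\end{align*}
By (A2), $\PP\{\xi\in S_B\}\le C\delta$. Suppose that $v,v'\in Q$ and that, for each $k$, either $v_k=v'_k$ or $v_k,v_k'\in I_k^+$. Any point below exactly one of $v,v'$ lies in $S_B$. Hence
\begin{equation}\label{local}
\begin{gathered}
\bar N_B(v)-\bar N_B(v')=n\big(F(v)-F(v')\big),\\
\big|N(v)-N(v')-n\big(F(v)-F(v')\big)\big|\le 2Y_B\sqrt L .
\end{gathered}
\end{equation}

\begin{Lemma}\label{lem:dev}
Consider at most $n$ independent points with a common law that gives mass at most $A\delta$ to a Borel set $S$. Let $V(v)$ count those points $y$ with $y\in S$ and $y\nleq v$. Then
\[
\PP\Big\{\sup_v|V(v)-\E V(v)|> t\sqrt L\Big\}\le Ce^{-\kappa t},
\]
with constants depending only on $A$ and $m$. In particular, $\PP\{Y_B\ge t\}\le Ce^{-\kappa t}$.
\end{Lemma}
\begin{proof}
We may assume $t\ge1$. Let $\nu$ be the number of points in $S$. Since $L\ge1$, Bernstein's inequality gives $|\nu-\E\nu|\le t\sqrt L/2$ except with probability $2e^{-\kappa t}$, and then $\nu\le(A+1)tL$. By Kiefer's inequality \cite{Kiefer1961}, the empirical distribution function of $\nu$ independent, identically distributed points in $\R^m$ is uniformly within $u/\sqrt\nu$ of the true one, except with probability $Ce^{-u^2}$, where $C$ depends only on $m$. Apply it to the points in $S$, given $\nu$, with $u=t\sqrt{L/(4\nu)}$.
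\end{proof}

Let $J=\{i:\xi^i\in S_B\cup\R^m_-\}$ and $\pi_B=\PP\{\xi\in S_B\cup\R^m_-\}\ge F(\zero)$. Let $\CF_B$ be the $\sigma$-field generated by $J$ and the scenarios outside $J$. Given $\CF_B$, the scenarios in $J$ are independent, with the law $P_0$ of $\xi$ conditioned on $S_B\cup\R^m_-$. For $v\in Q$,
\[
\bar N_B(v)=|\{i\notin J:\xi^i\le v\}|+|J|-n\,\PP\{\xi\in S_B,\ \xi\nleq v\},
\]
so $\bar N_B$ is $\CF_B$-measurable. So is the event $E_B=\{\,||J|-n\pi_B|\le\sqrt{n/\delta}\,\}$. By Hoeffding's inequality, $E_B$ fails with probability at most $2e^{-2/\delta}$.

\begin{Lemma}\label{lem:plant}
There is a constant $C_1$ such that the following hold on $E_B$.
\begin{itemize}
\item[(i)] $\PP\{Y_B\ge t\mid\CF_B\}\le Ce^{-\kappa t}$.
\item[(ii)] Let $\phi_1,\dots,\phi_m:[0,1]\to\R$ be $(H/\delta)$-Lipschitz functions, possibly depending on $\CF_B$, with $\phi_k(1)=0$ and $\phi_k'=0$ outside $I_k^+$. If $L$ is at least a constant $L_0(H)$, then with conditional probability at least $\frac14e^{-CH^2}$,
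\begin{equation}\label{plant}
\Big|N(v)-\bar N_B(v)-\sqrt L\sum_{k}\phi_k(v_k)\Big|\le C_1\sqrt L,\quad\forall\,v\in Q.
\end{equation}
\end{itemize}
The constant $C_1$ does not depend on $H$.
\end{Lemma}
\begin{proof}
The conditional mean of $Z_B(v)$ is $(|J|/\pi_B-n)\PP\{\xi\in S_B,\xi\nleq v\}$. On $E_B$ its absolute value is at most $C\sqrt L$. Thus (i) follows from Lemma~\ref{lem:dev}.

For (ii) we change the law $P_0$. On the set $\{y: y_k\in I_k^+\setminus\{0\},\ y_h\le0\text{ for }h\ne k\}$, let
\[
\theta(y)=\frac{\pi_B\sqrt L\,\phi_k'(y_k)}{|J|\,\partial_kF(y_ke_k)} .
\]
These $m$ sets are disjoint. On $\R^m_-$, let $\theta$ be the constant for which $\int\theta\,dP_0=0$, and let $\theta=0$ elsewhere. For large $L$ we have $|J|\ge n\pi_B/2$. Therefore $|\theta|\le CH/\sqrt L$ on $S_B$ and $|\theta|\le CH\delta/\sqrt L$ on $\R^m_-$, which gives $\int\theta^2dP_0\le CH^2/n$.

For $L\ge L_0(H)$ we have $|\theta|\le1$, so $P_1=(1+\theta)P_0$ is a probability law with $P_1(S_B)\le2P_0(S_B)$. Drawing the scenarios in $J$ from $P_1$ shifts the mean of $Z_B(v)$ by
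\[
\sqrt L\sum_k\int_{v_k}^1\phi_k'=-\sqrt L\sum_k\phi_k(v_k).
\]
By Lemma~\ref{lem:dev}, \eqref{plant} then has probability at least $1/2$, for a constant $C_1$ independent of $H$. By the Cauchy--Schwarz inequality, its probability under $P_0$ is at least $\frac14(1+\int\theta^2dP_0)^{-|J|}\ge\frac14e^{-CH^2}$.
\end{proof}

\subsection{Counting nearly optimal cubes}

For $w\in Q$ with $f(w)<\infty$, define
\[
\gap(w)=\max\Big\{r-N(w),\ \sup\{N(v):v\in Q,\ f(v)\le f(w)\}-r\Big\}.
\]
Thus $\gap(w)\le s$ means that $w$ is within $s$ scenarios of being feasible, and that no point of equal or lower cost has more than $s$ scenarios to spare. Let $\gap(B)$ be the infimum over such $w\in B$. Define $\overline{\gap}(B)$ in the same way with $\bar N_B$ in place of $N$. It is $\CF_B$-measurable and differs from $\gap(B)$ by at most $Y_B\sqrt L$.

\begin{Lemma}\label{lem:slack}
If $f(v)<\OPT$, or if $f_{\min}<f(v)=\OPT<\infty$, then $N(v)<r+m$.
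\end{Lemma}
\begin{proof}
In the first case $N(v)<r$. In the second, move a solution $x$ attaining $f(v)$ slightly toward a minimizer of $c^\top x$ on $\X$. The new point costs less than $\OPT$, so it satisfies fewer than $r$ scenarios. It still satisfies every scenario $\xi^i\le v$, except for at most $m$ that share a coordinate with $v$.
\end{proof}

The next theorem is the main probabilistic tool. It also says that nearly optimal cubes do not have unusually large fluctuations, although they are selected by the sample.

\begin{Theorem}\label{thm:count}
For every scale $\delta$ and all $s,t\ge1$,
\[
\sum_{\delta\text{-cubes }B}\PP\{\gap(B)\le s\sigma_\delta,\ Y_B\ge t\}\le Cs^{2m}e^{-\kappa t}.
\]
\end{Theorem}
\begin{proof}
Let $\mu_\delta$ be the expected number of $\delta$-cubes with $\gap(B)\le\sigma_\delta$, and let $M_\delta=\max\{1,\max_{\delta'\ge\delta}\mu_{\delta'}\}$. We first prove the bound with an extra factor $M_\delta$, and then use it to show that $M_\delta\le C$.

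\emph{Step 1: a bound in terms of $M_\delta$.}
Let $R\in[s^2,2s^2)$ be a power of two. If $R\delta\le1$, a $\delta$-cube with gap at most $s\sigma_\delta$ lies in an $R\delta$-cube with gap at most $\sigma_{R\delta}$. If $R\delta>1$, there are fewer than $R^m$ cubes in all. In both cases,
\begin{equation}\label{coarsen}
\sum_B\PP\{\gap(B)\le s\sigma_\delta\}\le(2s^2)^mM_\delta .
\end{equation}
For $u\ge1$, Lemma~\ref{lem:plant}(i) gives
\begin{align*}
\PP\{E_B,\ \gap(B)\le s\sigma_\delta,\ u\le Y_B<u+1\}
&\le Ce^{-\kappa u}\,\PP\{E_B,\ \overline{\gap}(B)\le(s+u+1)\sigma_\delta\}\\
&\le 2Ce^{-\kappa u}\,\PP\{\gap(B)\le(s+u+C)\sigma_\delta\}.
\end{align*}
The second inequality holds because, on $E_B$, $Y_B$ is at most a constant with conditional probability at least $1/2$. Sum over $B$ using \eqref{coarsen}, and then over $u=t,t+1,\dots$. By the Cauchy--Schwarz inequality, the cases in which $E_B$ fails contribute at most $\delta^{-m}(Ce^{-\kappa t}e^{-2/\delta})^{1/2}\le Ce^{-\kappa t/2}$. Hence
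\begin{equation}\label{selfbound}
\sum_B\PP\{\gap(B)\le s\sigma_\delta,\ Y_B\ge t\}\le CM_\delta\, s^{2m}e^{-\kappa t}.
\end{equation}

\emph{Step 2: if $\delta\ge n^{-1/3}$, then $\mu_\delta\le C+M_\delta/2$.}
Here $\sigma_\delta\le2n\delta^2$. As $\gap$ is integer valued, $\mu_\delta$ counts the cubes that meet $\mathcal W=\{w:\gap(w)\le\sigma_\delta\}$. Suppose that the diameter of $\mathcal W$ lies in $(R\delta/2,R\delta]$, where $R\delta$ is a scale. Take $w,w'\in\mathcal W$ at a distance in this range, with $F(w)\le F(w')$. Let $\bar w$ be their midpoint and $B'$ an $R\delta$-cube containing $w$.

Convexity gives $f(\bar w)\le\max\{f(w),f(w')\}$, so $N(\bar w)\le r+\sigma_\delta\le N(w)+2\sigma_\delta$. By (A3), $F(\bar w)\ge F(w)+\kappa R^2\delta^2$. Therefore \eqref{local} yields
\[
\kappa nR^2\delta^2\le4n\delta^2+2Y_{B'}\sqrt{nR\delta}.
\]
If $R$ exceeds a large constant $R_0$, this forces $Y_{B'}\ge\kappa R^{3/2}$. Since $\gap(B')\le\sigma_{R\delta}$, inequality \eqref{selfbound} at scale $R\delta$ bounds the probability of this by $CM_\delta e^{-\kappa R^{3/2}}$. A set of diameter at most $R\delta$ meets at most $(R+2)^m$ cubes, so
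\[
\mu_\delta\le(R_0+2)^m+CM_\delta\sum_{R>R_0}(R+2)^me^{-\kappa R^{3/2}}.
\]
The claim follows by taking $R_0$ large.

\emph{Step 3: if $L_0/n\le\delta<n^{-1/3}$, for a suitable constant $L_0$, then $\mu_\delta\le C+M_\delta/2$.}
Here $\sigma_\delta\le2\sqrt L$. Fix a constant $t$ for which the right side of \eqref{selfbound}, with $s=1$, is at most $M_\delta/2$. Then
\[
\mu_\delta\le M_\delta/2+2\delta^{-m}e^{-2/\delta}+\sum_B\PP(A_B),\qquad A_B:=E_B\cap\{\overline{\gap}(B)<(t+2)\sqrt L\}\in\CF_B .
\]
Let $H=3(t+2+C_1)$ and $L_0=L_0(H)$. For a cube $B$, let $\tau_k(u)=\max\{0,1-\operatorname{dist}(u,I_k)/\delta\}$ and $\nu=\sum_k\tau_k(1)\in\{0,\dots,m\}$. Call $B$ a \emph{winner} if $A_B$ occurs and \eqref{plant} holds with $\phi_k=H(\tau_k-\tau_k(1))$. By Lemma~\ref{lem:plant}(ii), $B$ is a winner with probability at least $\kappa\,\PP(A_B)$.

For a winner $B$, choose $w_B\in B$ witnessing the bound on $\overline{\gap}(B)$, and put $r_\nu=r+H(m-\nu-\frac12)\sqrt L$. The sum $\sum_k\tau_k(v_k)$ equals $m$ on $B$ and is at most $m-1$ outside $B^+$. Consequently,
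\[
N(w_B)>r_\nu,\qquad N(v)<r_\nu\ \text{ for all }v\in Q\setminus B^+\text{ with }f(v)\le f(w_B).
\]
Among the winners with a given $\nu$, take the point $w_B$ of least cost. It belongs to the enlarged cube of each of these winners. So there are never more than $(m+1)4^m$ winners, and $\sum_B\PP(A_B)\le C$.

\emph{Step 4: conclusion.}
Steps 2 and 3 give $M_\delta\le C+M_\delta/2$ for $\delta\ge L_0/n$. As $M_\delta$ is finite, $M_\delta\le2C$. Passing to a smaller scale multiplies the count by at most $(2L_0)^m$. Thus $M_\delta$ is bounded at all scales, and \eqref{selfbound} completes the proof.
\end{proof}

\section{Dominance-based branching with mixing inequalities}\label{sec:db}

In this section, we describe a rule for choosing the variable in \eqref{db} and then bound the size of the resulting tree.

\subsection{Description of the branching rule}

If $\xi^0\nleq\one$, the root relaxation is infeasible by (A1), so assume $\xi^0\le\one$. Call a scenario $j$ \emph{$k$-pure} if $\xi^j\le\one$ and $k$ is the only coordinate in which $\xi^j$ exceeds $\xi^0$. For such a scenario, $\bar\xi^i\ge\bar\xi^j$ holds if and only if $\xi^i_k\ge\xi^j_k$. The two branches \eqref{db} therefore act as the disjunction $v_k\ge\xi^j_k$ or $v_k<\xi^j_k$. This brings a partition into boxes, as in \cite{Cheon2006}, inside the MILP framework.

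Number the $k$-pure scenarios $1,2,\dots$ in increasing order of their $k$-th coordinate, and call this number the \emph{rank}. At a node, let $\ell$ be the componentwise maximum of $\xi^0$ and the $\xi^i$ with $i\in\CN_0$. The rule is as follows, with ties broken arbitrarily.
\begin{itemize}
\item[(R1)] If some pure scenario is free, branch on a free pure scenario whose rank is divisible by the highest power of two.
\item[(R2)] Otherwise, choose $k$ such that $\xi^i_k>\ell_k$ for some free $i$, and branch on the free scenario with the largest $k$-th coordinate.
\end{itemize}
If neither applies, all free variables can be set to zero, and the LP solves the node. Note that (R1) is a static branching priority.

\begin{Lemma}\label{lem:sweep}
At a node, let $n_k$ be the number of free scenarios with $\xi^i_k>\ell_k$. The subtree of the node has at most $\prod_k(n_k+1)$ leaves.
\end{Lemma}
\begin{proof}
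No $n_h$ increases from a node to a child. Let $k$ be the coordinate used in (R1) or (R2), and let $n_k',n_k''$ be the counts at the two children. Then $n_k'+n_k''\le n_k-1$, and the claim follows by induction.
\end{proof}

Call a node \emph{primary} if all its proper ancestors were branched by (R1). Its \emph{cell} is $\prod_k[\ell_k,u_k]$, where $u_k$ is the minimum of $1$ and the values $\xi_k^j$ of the $k$-pure scenarios that were branched to one. At a primary node, $\xi^i\le u$ for all $i\notin\CN_1$, and a $k$-pure scenario $j$ is free if and only if $\ell_k<\xi^j_k<u_k$. Different primary nodes have different cells.

\subsection{Size of the search tree}

The \emph{mixing relaxation} of a node consists of \eqref{c1}--\eqref{c3}, \eqref{mix}, $z\in[0,1]^n$, and the fixings of the node. Call a node \emph{critical} if the value of this relaxation is less than $\OPT$, or if it equals $\OPT$ and $f_{\min}<\OPT<\infty$. Let $\CT$ be the tree obtained by applying \eqref{db} with (R1)--(R2) at every critical node.

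The tree $\CT$ contains every node explored when an optimal solution is known at the start. If $\OPT>f_{\min}$, that is, if the chance constraint affects the optimal value, it also contains every node explored by best-bound search without an initial solution. This is because best-bound search never branches on a node whose bound exceeds $\OPT$.

\begin{Theorem}\label{thm:upper}
Under {\rm(A1)--(A3)}, $\E|\CT|\le C\log n$ for all $n\ge2$. The constant $C$ depends only on the distribution of $\xi$, the box $Q$, and $\epsilon$.
\end{Theorem}

The proof rests on the fact that the error of the mixing relaxation on a cell of side $\delta$ is of order $\sigma_\delta$ and not $n\delta$. The rounding used to show this is the standard one behind the submodular view of mixing inequalities \cite{KKL2022}.

\begin{Lemma}\label{lem:critical}
Suppose $\xi^0\ge\zero$. If the cell of a critical primary node has all sides at most $\delta$, then it lies in $B^+$ for some $\delta$-cube $B$ with $\gap(B)\le CY_B\sigma_\delta$.
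\end{Lemma}
\begin{proof}
Let $(x,v,z)$ solve the relaxation. For $\theta$ uniform on $(0,1)$, let $W$ be the componentwise maximum of $\xi^0$ and the $\xi^i$ with $z_i\le\theta$. Then $W$ lies in the cell, and so does $w=\E_\theta W$. By \eqref{c3}, $\E_\theta N(W)\ge\sum_i(1-z_i)\ge r$. Moreover,
\[
w_k=\xi^0_k+\int_{\xi^0_k}^\infty\max\{1-z_i:\xi^i_k>t\}\,dt,
\]
where an empty maximum is zero. Scan the scenarios with $\xi_k^i>\xi^0_k$ in decreasing order of $\xi^i_k$, and keep those at which $1-z_i$ reaches a new maximum. For this sequence the right side of \eqref{mix} equals $w_k$. Hence $w\le v$ and $f(w)\le c^\top x$.

Let $B$ be a $\delta$-cube containing $w$. The cell lies in $B^+$, so \eqref{local} and (A2) give
\[
N(W)\le N(w)+n\nabla F(w)^\top(W-w)+Cn\delta^2+2Y_B\sqrt L .
\]
Averaging over $\theta$ removes the linear term and gives $N(w)\ge r-CY_B\sigma_\delta$. Since the node is critical, Lemma~\ref{lem:slack} bounds the other term in $\gap(w)$ by $m$.
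\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (A1), $\xi^0\ge\zero$ fails with probability at most $me^{-\kappa n}$. By Lemma~\ref{lem:sweep}, $|\CT|\le2(n+1)^m$ always. We may therefore assume $\xi^0\ge\zero$.

For each critical primary node, take the smallest scale $\delta$ that bounds the sides of its cell, and assign the node to the cube $B$ of Lemma~\ref{lem:critical}. If the node is branched by (R1), charge its two children to $B$. If it is branched by (R2), charge all its descendants to $B$. Every node except the root is charged. We claim that $B$ receives a charge of at most $CY_B^{6m}$.

Let $\nu_B$ be the number of scenarios in $S_B$. Considering $Z_B(\zero)$ shows that $\nu_B\le CL+Y_B\sqrt L$. Let $\kappa_0>0$ be a lower bound on the partial derivatives of $F$ on $Q$, and let $\kappa_1=\min\{1/2,\kappa_0/8\}$.

\emph{Case 1: $Y_B\ge\kappa_1\sqrt L$.} Then $\nu_B\le CY_B^2$. For a cell in $B^+$, each $\ell_k$ is either $\xi^0_k$ or a coordinate of a scenario in $S_B$, and each $u_k$ is either $1$ or such a coordinate. So at most $(\nu_B+1)^{2m}$ nodes are assigned to $B$. At each of them $n_k\le\nu_B$ for all $k$, and the claim follows from Lemma~\ref{lem:sweep}.

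\emph{Case 2: $Y_B<\kappa_1\sqrt L$.} Then $L>4$, so $\delta$ is not the smallest scale. Hence any node assigned to $B$ has a side with $u_k-\ell_k>\delta/2$. By \eqref{local}, its number of free $k$-pure scenarios is at least
\[
N(u_ke_k)-N(\ell_ke_k)-1\ge\kappa_0L/2-3\kappa_1L\ge\kappa_1L\ge1 .
\]
In particular, the node is branched by (R1). Let $2^j$ be the largest power of two not exceeding $\kappa_1L$. The free $k$-pure scenarios have consecutive ranks, so one of these ranks is divisible by $2^j$. That scenario was free at all ancestors. By (R1), every earlier branching used a rank divisible by $2^j$.

For each $h$, the $h$-pure scenarios with $h$-th coordinate in $I_h^+$ have consecutive ranks, and there are at most $\nu_B\le CL$ of them. At most $C$ of these ranks are divisible by $2^j$. Hence only $C$ cells are possible, and the claim follows.

We conclude that
\[
\E|\CT|\le C+C\sum_\delta\sum_{t=1}^\infty(t+1)^{6m}\sum_B\PP\{\gap(B)\le C(t+1)\sigma_\delta,\ Y_B\ge t\}.
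\]
By Theorem~\ref{thm:count}, each of the at most $1+\log_2n$ scales contributes a constant.
\end{proof}

\begin{Remark}
The rule does not depend on the LP solution. The theorem therefore remains true for any relaxation stronger than the mixing relaxation.
\end{Remark}

\section{Classic variable branching}\label{sec:classic}

In this section, we show that Theorem~\ref{thm:upper} fails by a polynomial factor if the overlap is kept. We locate the sampled optimum, show that a certain pattern of fluctuations appears near it, and use the pattern to exhibit many leaves.

From now on $\X$, $T$, and $c$ are fixed, and constants may depend on them. We assume that \eqref{ccp} has a nondegenerate interior optimum in the following sense.
\begin{itemize}
\item[(B)] There are $v^*\in\operatorname{int}Q$ with $F(v^*)=1-\epsilon$ and vectors $a_1,\dots,a_q$ such that $f(v)=f(v^*)+\max_l a_l^\top(v-v^*)$ near $v^*$. The gradient $g:=\nabla F(v^*)$ equals $\sum_l\lambda_la_l$ with all $\lambda_l>0$, and some vector $b$ satisfies $a_l^\top b=1$ for all $l$.
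\end{itemize}
This is the optimality condition of \eqref{ccp} with strict complementarity. The vector $b$ exists whenever the $a_l$ are linearly independent. Put $\lambda=\sum_l\lambda_l=g^\top b$ and
\[
\Lambda=\{y\in\R^m:a_l^\top y=0,\ \forall\,l\in[q]\},\qquad p=\dim\Lambda .
\]
Thus $p$ is the dimension of the face of $\{v:f(v)\le f(v^*)\}$ that has $v^*$ in its relative interior. The vector $g$ is positive and orthogonal to $\Lambda$.

The \emph{hull relaxation} of a node consists of \eqref{c1}, $(v,z)\in\conv(\CS)$, and the fixings. The fixings define a face of $\conv(\CS)$, so this relaxation includes every inequality that is locally valid for $\CS$ at the node. A \emph{classic tree} uses only branchings $z_j=0$ or $z_j=1$. A tree is \emph{complete} if the relaxation at every leaf is infeasible or has value at least $\OPT$.

\begin{Theorem}\label{thm:lower}
Assume {\rm(A1)--(A3)}, {\rm(B)}, and $p\ge1$, and let $\eta>0$. With probability tending to one as $n\to\infty$, the following hold.
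\begin{itemize}
\item[(i)] Every classic tree that is complete for the mixing relaxation has at least $n^{p/3-\eta}$ leaves.
\item[(ii)] If $p\le m-2$ and no nonzero vector of $\Lambda$ vanishes in $p$ coordinates, the same is true for the hull relaxation.
\end{itemize}
\end{Theorem}

\subsection{Location of the sampled optimum}

Fix $\gamma\in(0,1/30)$ with $p\gamma<\eta$. Let $\alpha=n^{-1/2}\log n$, $\zeta=n^{-1/3}\log n$, and
\[
D=\{v\in v^*+\Lambda:\|v-v^*\|\le\zeta\},\qquad N^*=\max_{v\in D}N(v).
\]
Let $\CG$ be the event that the following three statements hold.
\begin{itemize}
\item[(G1)] $|N-nF|\le n\alpha$ on $Q$, and $\zero\le\xi^0\le v^*-\kappa\one$.
\item[(G2)] $|N(v)-N(v')-n(F(v)-F(v'))|\le C(1+\sqrt{n\|v-v'\|})\log n$ for all $v,v'\in Q$.
\item[(G3)] For all $k\ne h$ and all intervals $I,I'\subseteq[0,1]$ of length at most $n^{-1/3-\gamma}$, at most $Cn^{1/3-2\gamma}$ scenarios satisfy $\xi^i\le\one$, $\xi^i_k\in I$, and $\xi^i_h\in I'$.
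\end{itemize}
Then $\PP(\CG)\to1$. Statement (G1) follows from Kiefer's inequality, (A1), and the inequality $\PP\{\xi_k\le v_k^*\}>F(v^*)$, which holds by (A2). By Lemma~\ref{lem:dev} and a union bound, $Y_B\le C\log n$ for all cubes with probability tending to one, and then \eqref{local} gives (G2). By (A2), one scenario meets the condition in (G3) with probability at most $C|I||I'|$. So (G3) follows from Chernoff's bound and a union bound over a grid of intervals.

\begin{Lemma}\label{lem:loc}
On $\CG$, for large $n$, the number $\beta=\OPT-f(v^*)$ satisfies $|\beta|\le C\alpha$, and the following hold.
\begin{itemize}
\item[(i)] There are $\hat v\in Q$ and $\hat w\in D$ with $\gap(\hat v)\le m$, $\|\hat v-\hat w\|\le C\alpha$, and $N(\hat w)\ge N^*-n^{0.3}$.
\item[(ii)] If $\|v-v^*\|\le2\zeta$ and $|\theta|\le\alpha$, then $N(v+(\beta+\theta)b)\ge r+N(v)-N^*+n\lambda\theta-n^{0.3}$.
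\end{itemize}
\end{Lemma}
\begin{proof}
By (G1), $N(v^*+C\alpha b)\ge r$ for a large $C$, so $\beta\le C\alpha$. Let $x$ be optimal and $\hat v=Tx\wedge\one\in Q$. By (A1), $N(\hat v)\ge r$ and $f(\hat v)=\OPT$.

Convexity of $f$ gives $a_l^\top(\hat v-v^*)\le\beta$ for all $l$. Since $F(\hat v)\ge1-\epsilon-\alpha$ and $\log F$ is concave,
\begin{equation}\label{normal}
-C\alpha\le g^\top(\hat v-v^*)\le\lambda\beta .
\end{equation}
Thus $|\beta|\le C\alpha$. As all $\lambda_l$ are positive, $|a_l^\top(\hat v-v^*)|\le C\alpha$ for each $l$. So $\hat v$ is within $C\alpha$ of a point $\hat w\in v^*+\Lambda$. Also $f_{\min}\le f(v^*-\kappa b)<\OPT$, so Lemma~\ref{lem:slack} applies and gives $\gap(\hat v)\le m$.

The point $v^\circ=v^*+\beta b$ has cost $\OPT$, so $N(v^\circ)\le N(\hat v)+m$. Let $\varrho=\|\hat v-v^*\|$. Expanding $\log F$ at $v^*$ and using (A2), (A3), and \eqref{normal}, we get $F(v^\circ)-F(\hat v)\ge\kappa\varrho^2-C\alpha^2$. By (G2),
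\[
n\varrho^2\le C\log^2n+C\sqrt{n(\varrho+\alpha)}\,\log n .
\]
Hence $\varrho\le Cn^{-1/3}\log^{2/3}n=o(\zeta)$, and $\hat w\in D$.

Let $\tilde N(v)=N(v)-ng^\top(v-v^*)$, which equals $N$ on $D$. If $v,v'$ are within $3\zeta$ of $v^*$ and within $C\alpha$ of each other, then (A2) and (G2) give
\begin{equation}\label{shift}
|\tilde N(v)-\tilde N(v')|\le Cn\zeta\alpha+C\sqrt{n\alpha}\,\log n=o(n^{0.3}).
\end{equation}
For $w\in D$, the point $w+\beta b$ has cost $\OPT$, so $\tilde N(w+\beta b)\le r+m-n\lambda\beta$. By \eqref{normal}, $\tilde N(\hat v)\ge r-n\lambda\beta$. With \eqref{shift}, these two bounds show that both $N^*$ and $N(\hat w)$ equal $r-n\lambda\beta+o(n^{0.3})$. This proves (i). Applying \eqref{shift} to $v$ and $v+(\beta+\theta)b$ then proves (ii).
\end{proof}

\subsection{A pattern that appears near the optimum}

We first build a finite family of nested boxes that depends only on $\Lambda$. It is indexed by \emph{states}, which are sequences $s=(k_1,\dots,k_j)$ of coordinates. Let $\Lambda_s=\{y\in\Lambda:y_{k_1}=\dots=y_{k_j}=0\}$, let $\Pi_s$ be the orthogonal projection onto $\Lambda_s$, and let $U_s=\{k:\Pi_se_k\ne\zero\}$. The empty sequence is a state, and the successors of $s$ are the sequences $sk$ with $k\in U_s$. Thus $\dim\Lambda_s=p-j$. We call $s$ \emph{terminal} if $j=p$.

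Each state has a center $y^s\in\Lambda$, a radius $\rho_s>0$, and a box
\[
K_s=\{y:|y_k-y^s_k|\le\rho_s\|\Pi_se_k\|_2,\ \forall\,k\in[m]\}.
\]
Start from $y^\varnothing=\zero$ and $\rho_\varnothing=1/4$, and let $y^{sk}=y^s+\rho_s\Pi_se_k/\|\Pi_se_k\|_2$, which lies in $K_s$. If $h\in U_{sk}$, then $\Pi_se_h$ is not a multiple of $\Pi_se_k$. By the Cauchy--Schwarz inequality, $y^{sk}_h$ is then interior to the $h$-th side of $K_s$. We can therefore choose $\rho_{sk}$ so small that
\begin{equation}\label{nested}
K_{sk}\subseteq K_s,\quad\text{and the $k$-th side of $K_{sk}$ is the upper endpoint of the $k$-th side of $K_s$.}
\end{equation}

For each nonterminal $s$, choose a direction $\Delta^s$ as follows. For part (i) of Theorem~\ref{thm:lower}, take $\Delta^s=e_k$ for some $k\in U_s$. For part (ii), take $\Delta^s=e_k/g_k-e_h/g_h\notin\Lambda$ with $k,h\in U_s$. Such a pair exists: the hypothesis of (ii) gives $|U_s|=m-j$, so these differences span a space of dimension $m-j-1>\dim\Lambda_s$, and any of them that lies in $\Lambda$ lies in $\Lambda_s$. No unit vector lies in $\Lambda$, because $g>\zero$. So in both cases $\Lambda$ contains no nonzero \emph{part} of $\Delta^s$, by which we mean a vector obtained by keeping some entries and setting the rest to zero.

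\begin{Lemma}\label{lem:shape}
There are points $y^{s,\pm}=y^s\pm\tau_s^\pm\Delta^s\in K_s$ with $\tau^\pm_s>0$, for all nonterminal $s$, and Lipschitz functions $\psi_k:\R\to[0,1+\frac1{2m}]$ vanishing outside $(-\frac12,\frac12)$, with the following properties. If $\CY$ is the set of all $y^{s,\pm}$ and $\Psi(y)=\sum_k\psi_k(y_k)$, then
\[
\Psi(\zero)=m,\qquad\Psi\le m\text{ on }\Lambda,\qquad\Psi\ge m+\tfrac1{2m}\text{ on }\CY,\qquad\Psi(y)\le m-\tfrac12\text{ if }\|y\|\ge\tfrac12 .
\]
\end{Lemma}
\begin{proof}
In coordinate $k$, call the numbers $y^s_k$ \emph{ordinary positions}, and the numbers $y^{s,\pm}_k$ with $\Delta^s_k\ne0$ \emph{special positions}. Form a vector by selecting one position in each coordinate, at least one of them special. This vector is an affine function of $\tau=(\tau_s^\pm)$, in which some $\tau^\pm_s$ has as its coefficient a nonzero part of $\pm\Delta^s$. So it lies in $\Lambda$ only for $\tau$ in a proper affine subspace. Choose a small positive $\tau$ outside these finitely many subspaces, such that no special position is also ordinary.

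Let $\psi_k$ consist of narrow disjoint triangular spikes, of height $1$ at the ordinary positions and $1+\frac1{2m}$ at the special ones. If $\psi_k(y_k)=0$ for some $k$, then $\Psi(y)\le(m-1)(1+\frac1{2m})\le m-\frac12$. If $y\in\Lambda$ meets a spike in every coordinate and the spikes are narrow enough, then all these spikes are ordinary, so $\Psi(y)\le m$. The other two properties are immediate.
\end{proof}

The function $\Psi$ gives a bonus at the points of $\CY$ that no point of $\Lambda$ can collect, although each nonterminal center $y^s$ is a convex combination of two points of $\CY$. To measure the bonus that is present in a bounded function $h$ on $Q$, define
\[
\Gamma(h)=\sup_{w\in D,\ 0<\delta\le n^{-1/3-\gamma}}\ \min_{y\in\CY}\big\{h(w+\delta y)-n\delta\, g^\top y\big\}-\sup_Dh .
\]
Clearly $|\Gamma(h)-\Gamma(h')|\le2\sup_Q|h-h'|$.

\begin{Proposition}\label{prop:bonus}
$\PP\{\Gamma(N)\le n^{1/3-\gamma}\}\to0$ as $n\to\infty$.
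\end{Proposition}
\begin{proof}
Denote this probability by $\omega_n$. Fix $t\ge1$ and a scale $\delta\in[n^{-1/3-2\gamma},n^{-1/3-\gamma}]$. Then $\sqrt L\ge n^{1/3-\gamma}\ge n^{0.3}$ and $\alpha=o(\delta)$. For a $\delta$-cube $B$, let $A_B\in\CF_B$ be the event that $E_B$ occurs, that $\Gamma(\bar N_B)\le(2t+1)\sqrt L$, and that some $w\in D$ within distance $\delta/2$ of $B$ satisfies
\[
\bar N_B(w)\ge\sup_D\bar N_B-(2t+1)\sqrt L .
\]
Suppose that $\CG$ occurs and $\Gamma(N)\le n^{1/3-\gamma}$. Let $B$ contain the point $\hat v$ of Lemma~\ref{lem:loc}. If $Y_B<t$, then $A_B$ occurs with $w=\hat w$. Since $\gap(B)\le m\sigma_\delta$, Theorem~\ref{thm:count} gives
\begin{equation}\label{many}
\sum_B\PP(A_B)\ge\omega_n-Ce^{-\kappa t}-o(1).
\end{equation}

Now condition on $\CF_B$, suppose that $A_B$ occurs, and fix such a point $w$. Let $H=2m(2t+2C_1+3)$ and apply Lemma~\ref{lem:plant}(ii) to $\phi_k(u)=H\psi_k((u-w_k)/\delta)$. For large $n$, with conditional probability at least some $\kappa_t>0$ independent of $n$ and $\delta$,
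\begin{equation}\label{planted}
\big|N(v)-\bar N_B(v)-H\sqrt L\,\Psi\big((v-w)/\delta\big)\big|\le C_1\sqrt L,\quad\forall\,v\in Q .
\end{equation}
We derive two consequences of \eqref{planted}.

First, $\Psi\le m$ on $\Lambda$ gives $N^*\le\bar N_B(w)+(Hm+2t+1+C_1)\sqrt L$. For $y\in\CY$, both $w$ and $w+\delta y$ lie in $B^+$. By \eqref{local} and (A2), $\bar N_B(w+\delta y)-Lg^\top y$ differs from $\bar N_B(w)$ by at most $CL\zeta\le\sqrt L$. Hence
\[
N(w+\delta y)-Lg^\top y\ge\bar N_B(w)+\big(Hm+\tfrac H{2m}-C_1-1\big)\sqrt L\ge N^*+\sqrt L .
\]
Also $\Gamma(N)\le\Gamma(\bar N_B)+2(H(m+1)+C_1)\sqrt L$. Therefore
\begin{equation}\label{window}
\sqrt L\le\Gamma(N)\le C_t\sqrt L
\end{equation}
for a constant $C_t$ independent of $n$ and $\delta$.

Second, let $v\in D\setminus B^+$. Then $\Psi((v-w)/\delta)\le m-\frac12$, so
\[
N(v)\le N(w)-\big(\tfrac H2-2t-1-2C_1\big)\sqrt L<N(w).
\]
Thus all maximizers of $N$ on $D$ lie in $B^+$. For any sample, this is true of at most $4^m$ cubes.

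Combining these facts with \eqref{many}, we obtain
\[
4^m\,\PP\{\eqref{window}\text{ holds}\}\ge\kappa_t\big(\omega_n-Ce^{-\kappa t}-o(1)\big).
\]
Sum this over the scales in the chosen range, of which there are at least $\gamma\log_2n-1$. A given value of $\Gamma(N)$ satisfies \eqref{window} for at most $1+2\log_2C_t$ scales, so the left sides have a bounded sum. Hence $\limsup_n\omega_n\le Ce^{-\kappa t}$, and $t$ is arbitrary.
\end{proof}

\subsection{Counting the leaves}

The overlap enters at this point. Fixing $z_j=1$ does not exclude the points $v\ge\xi^j$. It only costs them one unit in \eqref{c3}, and the bonus can pay this cost many times.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $n$ is large, $\CG$ occurs, and $\Gamma(N)>n^{1/3-\gamma}$. Let $G=\lfloor n^{1/3-\gamma}/4\rfloor$. Choose $w$ and $\delta$ witnessing $\Gamma(N)>4G$, and put $w'=w+(\beta-1/n)b$. By Lemma~\ref{lem:loc}(ii) and (B),
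\begin{equation}\label{bonus}
N(w'+\delta y)\ge r+n\delta\,g^\top y+2G\quad(y\in\CY),\qquad f(w'+\delta y^s)=\OPT-1/n\quad(\text{all }s).
\end{equation}
Let $\ell^s$ and $u^s$ be the lower and upper corners of the box $w'+\delta K_s$. By (G1), $\xi^0\le\ell^s\le u^s\le\one$.

Take a complete classic tree. We walk down from its root while keeping a state $s$, initially empty, and stop when $s$ becomes terminal. At a node that branches on $z_i$, we proceed as follows.
\begin{itemize}
\item[(a)] If $\xi^i\le\ell^s$, follow $z_i=0$.
\item[(b)] If $\xi^i\nleq u^s$, follow $z_i=1$.
\item[(c)] If $\xi^i\le u^s$ and $\xi^i$ exceeds $\ell^s$ in two or more coordinates, follow $z_i=1$.
\item[(d)] If $\xi^i\le u^s$ and $\xi^i$ exceeds $\ell^s$ in exactly one coordinate $k$, then $k\in U_s$, and there is a choice. Either follow $z_i=1$, or follow $z_i=0$ and replace $s$ by $sk$.
\end{itemize}
We allow at most $G$ choices $z_i=1$ in (d). By (G3), case (c) occurs at most $G$ times. By \eqref{nested}, two properties therefore hold throughout the walk: every $i\in\CN_0$ satisfies $\xi^i\le\ell^s$, and at most $2G$ indices $i\in\CN_1$ satisfy $\xi^i\le u^s$.

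We claim that the current node is not a leaf as long as $s$ is nonterminal. Let $v^\pm=w'+\delta y^{s,\pm}$. Set $z^\pm_i=1$ if $i\in\CN_1$ or $\xi^i\nleq v^\pm$, and $z_i^\pm=0$ otherwise. Since $\ell^s\le v^\pm\le u^s$, both points $(v^\pm,z^\pm)$ satisfy the fixings, \eqref{c2}, and \eqref{c4}, and hence also \eqref{mix}. By \eqref{bonus},
\[
\sum_iz_i^\pm\le n-N(v^\pm)+2G\le n-r-n\delta\,g^\top y^{s,\pm}.
\]
Take the convex combination $(\bar v,\bar z)$ of the two points for which $\bar v=w'+\delta y^s$. It satisfies \eqref{c3}, because $g^\top y^s=0$. In part (ii) we have $g^\top y^{s,\pm}=0$, so both points belong to $\CS$ and $(\bar v,\bar z)\in\conv(\CS)$. By \eqref{bonus}, there is $x\in\X$ with $Tx\ge\bar v$ and $c^\top x<\OPT$. Increasing $v$ preserves \eqref{c2}, \eqref{mix}, and membership in $\conv(\CS)$. So $(x,Tx,\bar z)$ is feasible for the relaxation at the node, which proves the claim.

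Consider the binary words that have exactly $p$ zeros, end in a zero, and have at most $G$ ones. By the claim, each such word is the sequence of choices in (d) of some walk. Walks for different words separate at some node, so they end in disjoint subtrees. The number of leaves is therefore at least
\[
\binom{G+p}{p}\ge\frac{G^p}{p!}\ge n^{p/3-\eta}.\qedhere
\]
\end{proof}

\subsection{An illustrative example}

\begin{Example}\label{ex}
Let $\xi$ be uniform on $[0,1]^m$, and impose $x\ge\zero$ and $\PP\{x\ge\xi\}\ge1-\epsilon$. Before rescaling, {\rm(A1)--(A3)} hold on $[(1-\epsilon)/2,1]^m$, where $F(v)=\prod_kv_k$. Let $v^*=(1-\epsilon)^{1/m}\one$, so that $g$ is a multiple of $\one$.
\begin{itemize}
\item[(a)] Minimize $\sum_kx_k$. Then {\rm(B)} holds with $a_1=\one$ and $p=m-1$, and Theorem~\ref{thm:lower}(i) applies.
\item[(b)] For $m\ge3$, minimize the larger of the two loads $\sum_kkx_k$ and $\sum_k(m+1-k)x_k$, using one extra variable. Then {\rm(B)} holds with two pieces whose sum is a multiple of $\one$. We have $\Lambda=\{y:\sum_ky_k=\sum_kky_k=0\}$ and $p=m-2$. No nonzero vector of $\Lambda$ is supported on two coordinates, so Theorem~\ref{thm:lower}(ii) applies.
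\end{itemize}
\end{Example}

\begin{Remark}
The proof of Lemma~\ref{lem:sweep} also applies to classic branching with {\rm(R2)} alone, and gives at most $(n+1)^m$ leaves. So the smallest classic trees in Example~\ref{ex} have size $n^{\Theta(m)}$. Theorem~\ref{thm:lower}(ii) does not conflict with Theorem~\ref{thm:upper}, because dominance relations discard points of $\CS$ and are not valid inequalities for it.
\end{Remark}

\section{Removing the overlap without mixing inequalities}\label{sec:nocuts}

In this section, we show that the cuts in Theorem~\ref{thm:upper} cannot be omitted either. Let $\chi(v)\in\{0,1\}^n$ indicate the scenarios with $\xi^i\nleq v$. The points $(v,\chi(v))$ with $N(v)\ge r$ are exactly the points of $\CS$ that satisfy the if-then constraints $z_i=1\Rightarrow v\ngeq\xi^i$ of \cite{Lv2024}.

An \emph{overlap-reduced tree} branches on the variables $z$. At each node it may fix variables, or prune the node, in any way that loses none of these points. Every other leaf must have an LP relaxation of \eqref{milp} that is infeasible or has value at least $\OPT$. This covers dominance-based branching, as well as the exact overlap-oriented pruning and fixing that \cite{Lv2024} shows to be NP-hard.

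\begin{Theorem}\label{thm:nocuts}
Assume {\rm(A1)--(A3)}, {\rm(B)}, and $p\ge1$, and suppose that all entries of all $a_l$ are positive. For every $\eta>0$, with probability tending to one, every overlap-reduced tree has at least $n^{p/3-\eta}$ leaves.
\end{Theorem}
\begin{proof}
Suppose that $n$ is large and $\CG$ occurs. Choose at least $\kappa n^{p(1/3-\gamma)}$ points of $D$ at pairwise distance at least $n^{-2/3+\gamma}$. Translate them by $(\beta+\theta)b$, where $\theta=n^{-2/3}\log^3n$. By (A2) and (G2), $N\ge N^*-Cn^{1/3}\log^2n$ on $D$. So by Lemma~\ref{lem:loc}(ii), each translated point $v$ has $N(v)\ge r$, and $(v,\chi(v))$ satisfies the fixings of some leaf. It suffices to show that no two of them share a leaf.

Suppose that $v$ and $v'$ do. Put $\bar v=v\wedge v'$ and $\bar z=(\chi(v)+\chi(v'))/2$. Then $\bar z$ satisfies \eqref{c3} and the fixings. Constraint \eqref{c2} clearly holds when $\bar z_i\in\{0,1\}$. If $\bar z_i=\frac12$, then $\bar\xi^i\le v\vee v'$. Since $v,v'=v^*+o(1)$ and $\xi^0\le v^*-\kappa\one$, we get $(\xi^0+\bar\xi^i)/2\le\bar v$, which is \eqref{c2}.

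Finally, $a_l^\top(v-v')=0$ for every $l$, and hence
\[
a_l^\top(v-\bar v)=\tfrac12\sum_ka_{l,k}|v_k-v'_k|\ge\kappa n^{-2/3+\gamma}>\theta .
\]
As $f(v)=\OPT+\theta$, it follows that $f(\bar v)<\OPT$. The LP value at the leaf is then less than $\OPT$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For sampled chance-constrained programs in fixed dimension, we have shown that the overlap identified in \cite{Lv2024} and the weakness of the LP relaxation are separate causes of large search trees. Either one can force $n^{\Omega(m)}$ nodes on typical instances, and the first does so even when the joint mixing set with a knapsack constraint is convexified exactly. Dominance-based branching and mixing inequalities together reduce the expected number of nodes to $O(\log n)$.

These results are asymptotic in $n$. The constant in our upper bound grows at least exponentially with $m$, so the bound says little when $m$ is large relative to $n$. We do not claim that the exponent $p/3$ is sharp. The lower bounds concern branching on the variables $z$ and do not cover general disjunctions or cuts derived from $\X$ and $c$.

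\appendix
\section{Distributions that satisfy the assumptions}\label{app}

\begin{Proposition}
Conditions {\rm(A1)--(A3)} hold for a suitable box in each of the following cases.
\begin{itemize}
\item[(i)] $\xi$ is supported on a box, on which its density is positive, Lipschitz, and log-concave.
\item[(ii)] $\xi$ is a nondegenerate normal vector, and $T\X$ is bounded above.
\end{itemize}
\end{Proposition}
\begin{proof}
In case (i), let $Q$ be the support with its lower corner moved slightly inward. In case (ii), take a lower corner strictly below the marginal $(1-\epsilon)$-quantiles and an upper corner above it and above $T\X$. Then (A1) holds. Let $\rho$ be the density, and for a coordinate $k$ let
\[
\varphi_v(t)=\int_{y_{-k}\le v_{-k}}\rho(t,y_{-k})\,dy_{-k},
\]
where $t$ occupies position $k$. Then $\partial_kF(v)=\varphi_v(v_k)$, which is positive and Lipschitz on $Q$. This gives (A2).

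For (A3), fix $v,v'\in Q$ with midpoint $\bar v$, and choose $k$ with $|v_k-v'_k|=\|v-v'\|$. We have $\rho(\frac{y+y'}2)\ge\sqrt{\rho(y)\rho(y')}\,e^{\mu(y_k-y'_k)^2}$, with $\mu=0$ in case (i) and some $\mu>0$ in case (ii). The Pr\'ekopa--Leindler inequality \cite{Prekopa1973} states that nonnegative integrable functions with $h(\frac{y+y'}2)\ge\sqrt{h_1(y)h_2(y')}$ satisfy $\int h\ge(\int h_1\int h_2)^{1/2}$. Applied in the other $m-1$ coordinates, it gives
\[
\varphi_{\bar v}\big(\tfrac{s+t}2\big)\ge\sqrt{\varphi_v(s)\varphi_{v'}(t)}\;e^{\mu(s-t)^2}.
\]
For $\theta\in(0,1]$, define $s(\theta)\le v_k$ by $\int_{-\infty}^{s(\theta)}\varphi_v=\theta F(v)$, and define $t(\theta)$ from $v'$ in the same way. Then $\dot s=F(v)/\varphi_v(s)$ and $\dot t=F(v')/\varphi_{v'}(t)$. Substituting $(s+t)/2$ in the integral of $\varphi_{\bar v}$, we obtain
\[
F(\bar v)\ge\sqrt{F(v)F(v')}\int_0^1e^{\mu(s-t)^2}\,\frac{\dot s+\dot t}{2\sqrt{\dot s\,\dot t}}\,d\theta .
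\]
Let $u=s-t$, so that $|u(1)|=\|v-v'\|$. The integrand is always at least $1$. Wherever $\dot s,\dot t\le C$, it is at least $1+\mu u^2+\kappa\dot u^2$.

In case (i), $\dot s$ and $\dot t$ are uniformly bounded and $u(0^+)=0$, so $\int_0^1\dot u^2\ge u(1)^2$. In case (ii), $s$ and $t$ stay in a fixed compact interval for $\theta\in[\frac12,1]$. So $\dot s$ and $\dot t$ are uniformly bounded there, and $\int_{1/2}^1(u^2+\dot u^2)\ge\kappa u(1)^2$. In both cases
\[
F(\bar v)\ge\sqrt{F(v)F(v')}\,\big(1+\kappa\|v-v'\|^2\big).
\]
Since $Q$ is bounded and $F$ is continuous, (A3) follows.
\end{proof}

\end{document}
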